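# A Short Proof that Orthogonal Matching Pursuit Is Subspace Preserving

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal matching pursuit (OMP) is a fast way to build the affinity used in sparse subspace clustering. You, Robinson and Vidal proved that this affinity is subspace preserving if a certain coherence is smaller than a certain inradius. They deduced a guarantee for random subspaces whose dimension is nearly linear in the ambient dimension. However, the deduction imports an estimate for the inradius of a random polytope, which carries most of the difficulty. In this paper we show that the random model needs no convex geometry: the theorem follows from two union bounds and a comparison of densities on the half-line. The proof is self-contained, treats all sampling densities at once, and for large densities raises the constant from $1/\sqrt8$ to $\sqrt2-o(1)$. We also derive both deterministic conditions from a single inequality, without duality.

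## 1. Introduction

Images of faces, handwritten digits and trajectories of moving objects are often modeled by assigning one low-dimensional subspace to each class. *Subspace clustering* asks for the classes, given only points $x_1,\dots,x_N\in\mathbb R^D$ from unknown subspaces $S_1,\dots,S_n$ of dimensions $d_1,\dots,d_n$.

**Sparse Methods.** Sparse subspace clustering (SSC) [4] writes each point as a sparse combination of the others and applies spectral clustering to the coefficients. The variant SSC-OMP [3, 15] finds the coefficients by OMP [8]. The basic theoretical question is whether each point uses only points of its own subspace.

You, Robinson and Vidal [15] answer this question for arbitrary subspaces in two forms: a deterministic condition (their Theorem 2 and Corollary 1) and a guarantee under a random model (their Theorem 3). To pass from the first to the second, they show that *every* direction of a subspace correlates well with some data point. This is a statement about random polytopes, which they cite from [10]. Yet OMP only meets directions of a special kind, each determined by at most $d_i$ data points. The remaining points are independent of such a direction, and this suffices.

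**Paper Contributions.** We prove both forms of the result without invoking any lemma of [15] or of its references.

1. In the **deterministic** model, both conditions of [15] are instances of one inequality, read off from the definition of the inradius.
2. In the **random** model, the proof uses neither the deterministic theorem nor convex hulls, inradii, polar sets, facets or nets. One calculus lemma supplies all estimates on the sphere.
3. The **constant** $c(\rho)$ is defined by one equation for all densities $\rho>1$. It tends to $\sqrt2$, which asymptotically allows subspace dimensions 16 times larger than in [15].

**Related work.** Comparing OMP with a run on the correct points alone, which is independent of the incorrect points, goes back to Tropp and Gilbert [12]. We use this device as in [15]. The inradius estimate of [10] rests on an argument of Alonso-Gutiérrez [1], and the combination of [15], [10] and [1] is the only earlier proof of the random theorem that we know. Our union bound over supports is the sample compression argument of Littlestone and Warmuth [6], and it parallels the count of facets in [1]. The Gaussian comparison in Lemma 3 is Wallace's inequality for Student's distribution [14], which we reprove.

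Other analyses concern different statements. The deterministic theory is recast through the covering radius in [9]. Recovery of all vectors of a subspace is shown in [16] under a random model with $d\le\sqrt{D/2}$. Projected and noisy data are treated in [5, 13], and another greedy algorithm in [7].

## 2. SSC by Orthogonal Matching Pursuit

The data $\mathcal X$ consist of unit vectors, divided into classes $\mathcal X^i\subset S_i$. A subscript $-j$ means that $x_j$ has been removed. As in [15], we assume that $\mathcal X^i_{-j}$ spans $S_i$ for each $x_j\in\mathcal X^i$. We take $D\ge2$, since for $D=1$ all the subspaces coincide and there is nothing to prove. A maximum over the empty set is zero.

> **Algorithm 1: $\mathrm{OMP}(\mathcal A,b)$.** For $T\subset\mathcal A$ let $q_T=b-P_Tb$, where $P_T$ is the orthogonal projection onto $\operatorname{span}T$.
>
> 1. Start with $T=\emptyset$.
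> 2. While $q_T\ne0$, add to $T$ the point $a\in\mathcal A$ that maximizes $|a^\top q_T|$, breaking ties by index.
> 3. Return the coefficients of $b$ with respect to $T$.

This is the version analyzed in [15], with zero tolerance and no early stopping. SSC-OMP computes $\mathrm{OMP}(\mathcal X_{-j},x_j)$ for every $j$.

**Definition 1.** The output is *subspace preserving* if, for all $i$ and all $x_j\in\mathcal X^i$, only points of $S_i$ receive nonzero coefficients in $\mathrm{OMP}(\mathcal X_{-j},x_j)$.

## 3. Theoretical Analysis of SSC-OMP

We treat the deterministic model first and the random model second. The two arguments share only Lemma 1. Complete proofs are given in the appendices.

**Definition 2.** For $x_j\in\mathcal X^i$, the *restricted run* is $\mathrm{OMP}(\mathcal X^i_{-j},x_j)$. Let $\mathcal W^i_j$ be the set of its nonzero residuals, scaled to unit length. As in the proofs of [15], the initial residual $x_j$ is included. Put $\mathcal W^i=\bigcup_j\mathcal W^i_j$.

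**Lemma 1.** *Let $x_j\in\mathcal X^i$.*

*(a) The set $\mathcal W^i_j$ has at most $d_i$ elements. Each lies in $S_i$ and equals $q_T/\|q_T\|_2$ for some $T\subset\mathcal X^i_{-j}$ with $|T|<d_i$.*

*(b) The run $\mathrm{OMP}(\mathcal X_{-j},x_j)$ selects only points of $\mathcal X^i$ if, for some threshold $t$,*

$$
\max_{y\in\bigcup_{k\ne i}\mathcal X^k}|w^\top y|\;\le\;t\;<\;\max_{x\in\mathcal X^i_{-j}}|w^\top x|\qquad\text{for all }w\in\mathcal W^i_j. \tag{1}
$$

### 3.1. Arbitrary Deterministic Subspace Model

**Definition 3.** The *coherence* of two sets of unit vectors is $\mu(\mathcal U,\mathcal V)=\max_{u\in\mathcal U,\,v\in\mathcal V}|u^\top v|$. The *inradius* of $\mathcal P^i_{-j}=\operatorname{conv}(\pm\mathcal X^i_{-j})$ is the largest radius of a ball of $S_i$ contained in it. Let $r_i$ be the minimum of these inradii over $x_j\in\mathcal X^i$.

One inequality controls both sides of (1).

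**Lemma 2.** *For every $x_j\in\mathcal X^i$, every unit vector $w\in S_i$ and every $v\in\mathbb R^D$,*

$$
r_i\,|w^\top v|\le\max_{x\in\mathcal X^i_{-j}}|x^\top v|. \tag{2}
$$

Choosing $v=w$ yields the following theorem. Choosing $v$ from another class yields its corollary.

**Theorem 1** ([15, Theorem 2]). *If $\max_{k\ne i}\mu(\mathcal W^i,\mathcal X^k)<r_i$ for every $i$, then SSC-OMP has subspace-preserving output.*

**Corollary 1** ([15, Corollary 1]). *The same conclusion holds if $\max_{k\ne i}\mu(\mathcal X^i,\mathcal X^k)<r_i^2$ for every $i$.*

### 3.2. Arbitrary Random Subspace Model

Now let $S_1,\dots,S_n$ be independent, uniformly random subspaces of dimension $d$. Given the subspaces, draw $\rho d+1$ points uniformly from the unit sphere of each, all independently, where $\rho>1$. Thus $N=n(\rho d+1)$, and the spanning assumption holds almost surely.

Let $F(z)=\mathbb P(g^2\le z)$, where $g$ is a standard normal variable. The next lemma will be applied twice, in dimensions $d$ and $D$.

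**Lemma 3.** *Let $u$ be uniform on the unit sphere of $\mathbb R^k$, $k\ge1$, and let $w\in\mathbb R^k$ be a fixed unit vector. If $s>0$ and $t=\sqrt{1-e^{-s}}$, then*

$$
\mathbb P(|w^\top u|\le t)\le F\big((k-1)s\big),\qquad \mathbb P(|w^\top u|>t)\le e^{-(k-1)s/2}. \tag{3}
$$

The function $F$ increases continuously from $0$ to $1$ on $[0,\infty)$. Hence for each $\rho>1$ there is a unique $\beta=\beta(\rho)>0$ such that

$$
e\rho\,F(\beta)^{\rho-1}=e^{-\sqrt\rho}. \tag{4}
$$

Define $c(\rho)=\sqrt{2\beta/\log\rho}$. This is positive and depends only on $\rho$.

**Theorem 2.** *In the random model, suppose that*

$$
d<\frac{c^2(\rho)\log\rho}{12}\,\frac{D}{\log N}. \tag{5}
$$

*Then SSC-OMP has subspace-preserving output with probability at least*

$$
1-\frac dN-Ne^{-\sqrt\rho\,d}.
$$

*Moreover, $c(\rho)\to\sqrt2$ as $\rho\to\infty$.*

This contains [15, Theorem 3], whose probability bound has $2d/N$ in place of $d/N$. Since $c(\rho)$ may always be decreased in (5), it also gives the value $c(\rho)=1/\sqrt8$ quoted there for all $\rho$ above an absolute constant $\rho_0$. Appendix F shows that $\rho_0=16$ will do.

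Equation (4) reflects the proof. There are at most $(e\rho)^d$ candidate supports $T$. Each leaves at least $(\rho-1)d$ points of the class independent of $q_T$. Each of those points misses the threshold in (1) with probability at most $F(\beta)$.

## 4. Relationships with Other Proofs

**Arbitrary Subspaces.** The proof in [15] bounds the two sides of (1) separately. One side uses a cited relation between a convex body and its polar [10]. The other uses an auxiliary $\ell_1$ program and a cited bound on its value [11]. Lemma 2 replaces both. The induction in Lemma 1 is the same as in [15], except that we take termination from the restricted run, and so do not need the analysis of independent subspaces.

**Random Subspaces.** The larger saving is here. The existing route enlarges the finite set of residuals to the whole sphere by means of the inradius. It then returns to a finite set, the facet normals of a random polytope, in the proof of [1, Lemma 3.1]. Our proof omits both passages.

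| Step | Proof through [15, 10, 1] | This paper |
|---|---|---|
| Reduction | Lemma 1, polarity and the deterministic theorem | Lemma 1 |
| Points of the same class | inradius, simpliciality of facets and a count of facets | a count of supports |
| Estimates on the sphere | two bounds involving volumes of balls [1], and a separate cap bound [2] | Lemma 3, with no normalizing constants |
| Density | separate arguments for bounded and large $\rho$, with $\rho\le e^{d/2}$ | one argument for all $\rho>1$ |

**Large Densities.** The last row also affects the statement. With $c(\rho)=1/\sqrt8$, the inradius estimate used in [15] reads $r_i\ge\sqrt{\log\rho/(16d)}$. This cannot hold for $\rho>e^{16d}$, because $r_i\le1$. Accordingly, [10, footnote 3] replaces $\rho$ by $\min\{\rho,e^{d/2}\}$, a truncation that does not appear in [15]. Our threshold $\sqrt{1-e^{-s}}$ is always below $1$, and Theorem 2 shows that the untruncated statement is true.

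## 5. Conclusion and Future Work

We gave self-contained proofs of the guarantees of [15] for arbitrary subspaces. In the random model, it is enough to know that OMP visits at most $d$ residual directions and that each is determined by at most $d$ points. The argument gives no bound on the inradius itself. It would be interesting to adapt it to noisy data, where the residuals leave the subspace.

# Appendices

## A. Proof of Lemma 1

(a) In the restricted run $T\subset S_i$, so $q_T\in S_i$. Suppose $q_T\neq0$. As $\mathcal X^i_{-j}$ spans $S_i$, the next selected point is not orthogonal to $q_T$, and therefore lies outside $\operatorname{span}T$. Thus $T$ stays linearly independent, and the residual vanishes after at most $d_i$ selections.

(b) The full and restricted runs both start from $T=\emptyset$. Suppose they have reached the same $T$. If $q_T=0$, both stop. Otherwise (1) applies to $w=q_T/\|q_T\|_2$. The two runs then have the same maximizers and select the same point. By induction they coincide. ∎

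## B. Proof of Lemma 2

The set $\mathcal P^i_{-j}$ contains a ball $B$ of $S_i$ of radius $r_i$. Being symmetric and convex, it contains $\frac12B+\frac12(-B)$, which is the ball of that radius about the origin. So $r_iw$ is a convex combination of the points $\pm x$ with $x\in\mathcal X^i_{-j}$. Taking inner products with $v$ gives (2). ∎

## C. Proof of Theorem 1 and Corollary 1

Let $w\in\mathcal W^i_j$. By (2) with $v=w$, the right side of (1) is at least $r_i$. Under the hypothesis of the theorem, (1) therefore holds with $t=\max_{k\ne i}\mu(\mathcal W^i,\mathcal X^k)$, and Lemma 1 applies.

By (2) with $v\in\mathcal X^k$, we have $r_i\,\mu(\mathcal W^i,\mathcal X^k)\le\mu(\mathcal X^i,\mathcal X^k)$. Hence the hypothesis of the corollary implies that of the theorem. ∎

## D. Proof of Lemma 3

If $k=1$, then $|w^\top u|=1>t$ and both bounds hold. So let $\nu=k-1\ge1$. The variable $\tau=|w^\top u|$ has density proportional to $(1-\tau^2)^{\nu/2-1}$ on $(0,1)$. Put $Z=-\nu\log(1-\tau^2)$, so that $\tau>t$ exactly when $Z>\nu s$.

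Let $f_1,f_2,f_3$ be the densities on $(0,\infty)$ of $g^2$, of $Z$, and of an exponential variable of mean $2$. Substituting $\tau=\sqrt{1-e^{-z/\nu}}$ to find $f_2$, we have

$$
f_1(z)\propto\frac{e^{-z/2}}{\sqrt z},\qquad f_2(z)\propto\frac{e^{-z/2}}{\sqrt{1-e^{-z/\nu}}},\qquad f_3(z)\propto e^{-z/2}.
$$

The function $1-e^{-z/\nu}$ is increasing, concave, and zero at the origin. Hence $f_2/f_1$ and $f_3/f_2$ are both increasing. Each of $f_2-f_1$ and $f_3-f_2$ thus has total integral zero and changes sign once, from negative to positive. Its integral over any tail $(z,\infty)$ is therefore nonnegative. Taking $z=\nu s$ gives

$$
1-F(\nu s)\le\mathbb P(Z>\nu s)\le e^{-\nu s/2},
$$

which is (3). ∎

## E. Proof of Theorem 2

Set

$$
m=\rho d,\qquad s=\frac{6\log N}{D-1},\qquad t=\sqrt{1-e^{-s}}.
$$

Condition (5) says that $6d\log N/D<\beta$. Since $(d-1)/(D-1)\le d/D$, it gives $(d-1)s<\beta$. Fix $x_j\in\mathcal X^i$. We bound the probability that each inequality in (1) fails.

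*Points of other classes.* Condition on $\mathcal X^i$. This fixes the at most $d$ vectors $w\in\mathcal W^i_j$. Each point $y$ of another class is independent of $\mathcal X^i$ and, by rotation invariance, uniform on the unit sphere of $\mathbb R^D$. Lemma 3 with $k=D$ gives $\mathbb P(|w^\top y|>t)\le N^{-3}$. There are at most $dN$ pairs $(w,y)$, so the left inequality in (1) fails with probability at most $d/N^2$.

*Points of the same class.* Fix any set of fewer than $d$ indices among those of the $m$ points of $\mathcal X^i_{-j}$, and let $T$ be the corresponding points. The indices are chosen in advance, not by the algorithm. Let $B_T$ be the event

$$
q_T\ne0\quad\text{and}\quad|x^\top q_T|\le t\,\|q_T\|_2\ \text{ for all }x\in\mathcal X^i_{-j}\setminus T.
$$

Conditionally on $S_i$, $x_j$ and the points of $T$, the vector $q_T\in S_i$ is fixed. The other $m-|T|$ points are still independent and uniform on the unit sphere of $S_i$. Lemma 3 with $k=d$ gives

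$$
\mathbb P(B_T)\le F(\beta)^{m-|T|}\le F(\beta)^{(\rho-1)d}.
$$

The number of index sets is

$$
\sum_{\ell<d}\binom m\ell\le\rho^d\sum_{\ell=0}^m\binom m\ell\rho^{-\ell}=\rho^d\Big(1+\frac1\rho\Big)^{\rho d}\le(e\rho)^d.
$$

By Lemma 1(a), the right inequality in (1) can fail only if some $B_T$ occurs. By (4), this has probability at most

$$
\big(e\rho\,F(\beta)^{\rho-1}\big)^d=e^{-\sqrt\rho\,d}.
$$

*Conclusion.* Summing both bounds over the $N$ points, (1) holds for every $j$ except with probability at most $d/N+Ne^{-\sqrt\rho\,d}$. Lemma 1(b) gives the first assertion.

For the limit, (4) gives

$$
1-F(\beta)=1-\exp\Big(-\frac{\sqrt\rho+1+\log\rho}{\rho-1}\Big)\sim\rho^{-1/2}\qquad(\rho\to\infty).
$$

In particular $\beta\to\infty$. The Gaussian tail satisfies $-\log(1-F(\beta))\sim\beta/2$. Hence $\beta\sim\log\rho$, that is, $c(\rho)\to\sqrt2$. ∎

## F. An explicit value of $\rho_0$

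This appendix is not needed for the results of [15], where $\rho_0$ is unspecified. We check that $c(\rho)\ge1/\sqrt8$, or equivalently $\beta\ge\frac1{16}\log\rho$, for all $\rho\ge16$.

For $a\ge0$, the inequality $(a+x)^2/2\le a^2+x^2$ gives

$$
1-F(a^2)=\sqrt{2/\pi}\int_0^\infty e^{-(a+x)^2/2}\,dx\ge e^{-a^2}/\sqrt2.
$$

Therefore $F(\frac1{16}\log\rho)\le\exp(-\rho^{-1/16}/\sqrt2)$. By (4) and the monotonicity of $F$, it suffices that

$$
(\rho-1)\rho^{-1/16}/\sqrt2\ \ge\ \sqrt\rho+1+\log\rho.
$$

At $\rho=16$ the left side exceeds $8.9$ and the right side is below $7.8$. After division by $\sqrt\rho$, the left side increases and the right side decreases on $[16,\infty)$. ∎
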